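\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={160mm,250mm}]{geometry}
\usepackage[skip=2.5mm,indent=5mm]{parskip}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Four Errors Defeat the Duclos-Cianci--Poulin\\ Renormalisation Decoder at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rozendaal and Z\'emor asked how few errors can make the renormalisation decoders of Duclos-Cianci and Poulin fail on the toric code of distance $d$. For a hard-decision variant, they showed that a power of $d$ is needed. We show that no such bound holds for the original soft-decision decoder, in its bit-flip version with $2\times2$ blocks. Suppose that it uses $t\geq2$ rounds of belief propagation per stage and a prior error probability below an absolute constant. If the recursion runs down to a torus of side $1$ or $2$, in exact arithmetic, then an explicit error of weight $4$ is wrongly decoded for every $d=2^k\geq8$. For fixed $t$, any fixed final side and large $d$, an error of weight $O(\log d)$ makes the decoder give the correct class probability at most $1/d$, even if it computes with $O(\log d)$ significant bits. Without belief propagation, and with final side $2$, four errors suffice for every prior below $1/2$ and square blocks of every size.
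\end{abstract}

\section{Introduction}

The renormalisation decoders of Duclos-Cianci and Poulin \cite{DP10a,DP10b,DP13} decode Kitaev's toric code \cite{K03,DKLP02} in logarithmic parallel time. They cut the torus into blocks, let neighbouring blocks exchange a few rounds of belief propagation, and replace each block by a probability distribution on two edges of a smaller torus. Their simulated thresholds are close to those of minimum weight matching.

Rozendaal and Z\'emor \cite{RZ23} raised the question of their \emph{error-correcting radius}, the largest $\omega$ such that all errors of weight at most $\omega$ are corrected. They studied a simplified decoder that moves syndrome vertices by fixed rules and keeps no probabilities. It corrects every error of weight below $\frac56d^{\log_2(6/5)}$, where $d$ is the minimum distance, and fails on a fractal error of weight $O(d^{1/2})$. They also gave fractal errors, with larger exponents, for hard-decision decoders with larger blocks or message-passing. Cantor-like errors play a similar role for clustering decoders \cite{HLW15}. None of these results applies to the soft-decision decoder, for which we know of no earlier upper bound on the radius beyond the trivial $\omega<d/2$.

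One might expect soft information to improve the bound of \cite{RZ23}. We show that the opposite happens. Consider the bit-flip decoder with $2\times2$ blocks, $t\geq2$ rounds of belief propagation (three are typical in \cite{DP10b}), and a prior $p$ below an absolute constant. If the recursion runs down to side $1$ or $2$, in exact arithmetic, then $\omega\leq3$ for every $d=2^k\geq8$ (Theorem~\ref{thm:four}). On a bit-flip channel of parameter $p\to0$, the failure probability is therefore at least $(1-o(1))p^4$, however large the fixed distance is. The wrong class wins here by a very small margin, so we also give a robust construction. For fixed $t$ and any fixed final side, $O(\log d)$ errors make the decoder almost certain that the correct class is wrong, and this survives rounding to $O(\log d)$ significant bits (Theorem~\ref{thm:log}).

Both constructions use an error made of two adjacent sides of a face. Belief propagation cannot choose between this error and the other two sides. This splitting of beliefs was identified by Poulin and Chung \cite{PC08}, and was analysed for the toric code by du Crest, Mhalla and Savin \cite{CMS24}. Low-weight failures of other decoders based on belief propagation are studied in \cite{L26,FLBKP26}. A split belief looks harmless in a renormalisation decoder, which sums over equivalent errors. Our observation is that, on a face where four blocks meet, it reproduces itself from one scale to the next. After $j$ stages, two physical errors have in effect erased a face of side $2^j$.

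Section~\ref{sec:code} fixes notation for the code and Section~\ref{sec:decoder} describes the decoder. Section~\ref{sec:adv} proves the main theorem. Section~\ref{sec:general} treats early stopping and rounding, and then larger blocks without belief propagation.

\section{The toric code and its decoding problem}
\label{sec:code}

For $i\geq0$, let $\bT_i$ be the square tiling of the torus with vertex set $(\Z/2^i\Z)^2$. A vertex $w=(w_1,w_2)$ \emph{owns} two edges: $h_w$, which joins it to $w+(1,0)$, and $v_w$, which joins it to $w+(0,1)$. The toric code of distance $d=2^k$ has one qubit on each edge of $\bT_k$.

As in \cite{RZ23}, we consider one type of error. An error $\e$ assigns a bit to each edge. We use the same symbol for an edge and its bit, and write $\e_w=(h_w,v_w)$. The \emph{syndrome} and the \emph{class} of $\e$ are
\[
\sigma(\e)_w=h_w+v_w+h_{w-(1,0)}+v_{w-(0,1)},\qquad
[\e]=\Big(\sum_{w_1=-1}h_w,\ \sum_{w_2=-1}v_w\Big)\in\F_2^2 .
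\]
Two errors with the same syndrome differ by a sum of faces exactly when they have the same class. Decoding therefore amounts to finding $[\e]$ from $\sigma(\e)$.

For a bit $h$ we write $\tilde h=(-1)^h$. The \emph{bias} of a random bit $h$ is the expectation of $\tilde h$.

\section{The soft-decision renormalisation decoder}
\label{sec:decoder}

\subsection{Outline of the decoder}

The decoder has three parameters: a prior $p\in(0,1/2)$, a number of rounds $t$, and a final side $L$, which is a power of $2$. Its \emph{state} on $\bT_i$ consists of a syndrome $\s$ and, for each vertex $w$, a probability distribution $\mu_w$ on $\F_2^2$, called the prior at $w$. It starts on $\bT_k$ with $\s=\sigma(\e)$, and with each $\mu_w$ the law of two independent bits equal to $1$ with probability $p$.

A \emph{stage} turns a state on $\bT_i$ into a state on $\bT_{i-1}$. When the side of the torus reaches $L$, the decoder computes
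\[
Z_X=\sum_{\bx:\ \sigma(\bx)=\s,\ [\bx]=X}\ \prod_w\mu_w(\bx_w),\qquad X\in\F_2^2 .
\]
It gives the class $X$ a probability proportional to $Z_X$, and returns a most probable class. For $L=1$ we simply have $Z_X=\mu_{(0,0)}(X)$. The recursion is described as running through all $k$ levels in \cite{DP10b}, and as ending with exact decoding at a constant size in \cite{DP13}. The parameter $L$ covers both.

\subsection{Description of a stage}

\textbf{Blocks.} A vertex $c$ of $\bT_{i-1}$ corresponds to the \emph{block} of $\bT_i$ with vertices
\[
o=2c,\qquad x=o+(1,0),\qquad y=o+(0,1),\qquad z=o+(1,1).
\]
We call $o$ its \emph{anchor}. The block owns the eight edges owned by these vertices. Its four \emph{ports} are $E=h_z$, $N=v_z$, $W=h_{y-(1,0)}$ and $S=v_{x-(0,1)}$, see Figure~\ref{fig:block}. The port $E$ is the port $W$ of the block on the right, and $N$ is the port $S$ of the block above. A \emph{configuration} assigns bits to the eight own edges and to $W,S$, subject to the checks
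\begin{equation}\label{eq:checks}
h_o+h_x+v_x+S=s_x,\qquad v_o+h_y+v_y+W=s_y,\qquad v_x+h_y+E+N=s_z .
\end{equation}
The syndrome bit at the anchor is not used. On $\bT_1$ the only block is its own neighbour, and its four ports still count as four variables.

Put $H=h_x+E$ and $V=v_y+N$. The rule $\pi(\e)_c=(H,V)$ defines a linear map from errors on $\bT_i$ to errors on $\bT_{i-1}$. It preserves the class, and $\sigma(\pi(\e))_c$ is the sum of the four syndrome bits of the block.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1.25,font=\small]
\draw (0,0)--(2,0) (0,1)--(2,1) (0,0)--(0,2) (1,0)--(1,2);
\draw[dashed] (-0.9,1)--(0,1) (1,-0.9)--(1,0);
\draw[fill=white] (0,0) circle (2pt);
\fill (1,0) circle (2pt) (0,1) circle (2pt) (1,1) circle (2pt);
\node[above right] at (0,0) {$o$}; \node[above right] at (1,0) {$x$};
\node[above right] at (0,1) {$y$}; \node[above right] at (1,1) {$z$};
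\node[below] at (0.5,0) {$h_o$}; \node[below] at (1.65,0) {$h_x$};
\node[left] at (0,0.5) {$v_o$}; \node[left] at (0,1.6) {$v_y$};
\node[below] at (0.5,1) {$h_y$}; \node[right] at (1,0.55) {$v_x$};
\node[below] at (1.7,1) {$E$}; \node[right] at (1,1.65) {$N$};
\node[below] at (-0.65,1) {$W$}; \node[right] at (1,-0.6) {$S$};
\draw (4.5,0)--(4.5,1)--(5.5,1);
\draw[line width=0.8mm] (4.5,0)--(5.5,0)--(5.5,1);
\fill (4.5,0) circle (2.5pt) (5.5,1) circle (2.5pt);
\node[below left] at (4.5,0) {$P$}; \node[below right] at (5.5,0) {$Q$};
\node[above left] at (4.5,1) {$R$}; \node[above right] at (5.5,1) {$w$};
\end{tikzpicture}
\caption{Left: a block and its ports. Right: the face $\f(w)$, with the corner $\bc(w)$ in thick lines.}
\label{fig:block}
\end{figure}

\textbf{Messages.} Each block holds an incoming \emph{message} at each port, which is a probability distribution on $\F_2$. Initially the messages at $E,N$ are uniform, and those at $W,S$ are the marginals of the priors of these two edges. The \emph{weight} of a configuration is the product of the four priors of the block and of the four incoming messages. In a \emph{round}, all blocks simultaneously send through each port $q$ the normalised marginal of $q$, computed from the weights with the incoming message at $q$ left out.

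After $t$ rounds, the new prior $\mu'_c$ is the law of $(H,V)$ under the normalised weights. The new syndrome bit at $c$ is the sum of the four syndrome bits of the block.

These are equations (4)--(6) of \cite{DP13} for qubits, that is, the bit-flip version of \cite{DP10a,DP10b}. Our picture is that of \cite{DP13}, drawn on the dual lattice and rotated by a half-turn, and we have absorbed the priors of $W$ and $S$ into their messages.

Let $\tau$ be the reflection that exchanges the two coordinates, and hence $h$ and $v$. A state is \emph{symmetric} if $\tau$ fixes it.

\begin{lemma}\label{lem:basic}
Let $\lambda=p/(1-p)$.
\begin{enumerate}
\item[(i)] A stage commutes with $\tau$, and turns a translation by $2c$ into a translation by $c$.
\item[(ii)] Call $(\mu_w(\,\cdot+\bx_w),\ \s+\sigma(\bx))$ the \emph{shift} of a state by $\bx$. A stage turns a shift by $\bx$ into a shift by $\pi(\bx)$.
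\item[(iii)] After $j$ stages, flipping one bit of $X$ multiplies $\mu_w(X)$ by at least $\ell_j=\lambda^{2^j}$.
\item[(iv)] After $j$ stages, a vertex stands for a $2^j\times2^j$ square of $\bT_k$. The prior at $w$ depends only on the initial syndrome in the squares $w'$ with $\|w'-w\|_\infty\leq2t+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operations in (i) and (ii) give bijections between configurations. They respect the initial messages, and so all later messages and weights. For (iii), flipping $h_o$ and $h_x$ preserves the checks, the ports and $V$. It flips $H$ and multiplies the weight by at least $\ell_j^2=\ell_{j+1}$. The edges $v_o,v_y$ do the same for $V$. For (iv), a stage reads only blocks within distance $t+1$, so a radius of dependence $r$ becomes at most $t+1+\lceil r/2\rceil$.
\end{proof}

\section{Analysis over the adversarial channel}
\label{sec:adv}

\subsection{A wrongly decoded error of weight 4}

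For a vertex $w$, put $P=w-(1,1)$, $Q=w-(0,1)$ and $R=w-(1,0)$. The \emph{corner} and the \emph{face} at $w$ are the errors with supports
\[
\bc(w)=\{h_P,v_Q\},\qquad \f(w)=\{h_P,v_Q,v_P,h_R\}.
\]
The syndrome of $\bc(w)$ is $\{P,w\}$. From the definition of $\pi$ we get $\pi(\bc(2w))=\bc(w)$ and $\pi(\f(2w))=\f(w)$, while $\pi(\f(w))=0$ if $w$ has an odd coordinate.

\begin{theorem}\label{thm:four}
There is an absolute constant $p_0>0$ such that, for all $p\leq p_0$, $t\geq2$, $L\in\{1,2\}$ and $d=2^k\geq8$, the decoder fails on the weight-$4$ error
\[
\e^\star=\bc(0,0)+\bc(d/2,d/2).
\]
More precisely, $[\e^\star]=(1,1)$ but $Z_{00}>Z_{11}$.
\end{theorem}

We will see that the priors approach the marginals of a random error that takes either way round each of the two faces. On $\bT_1$ these faces cover the graph, and the limiting priors give a tie. Most of the work goes into finding the sign of the small terms that break this tie.

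\textbf{Setting.} For later use, we let the error be the sum of any subset of the two corners of $\e^\star$. Its syndrome is fixed by $\tau$, so all states are symmetric. On $\bT_i$ with $i\geq2$, its image consists of corners at $(0,0)$ or $(2^{i-1},2^{i-1})$. Each has its three vertices $P,Q,R$, and all other vertices are called \emph{ordinary}. The edges of the corresponding faces are \emph{live}, and all other edges are \emph{rare}.

We speak of a \emph{$P$-block} when $z=P$, a \emph{$Q$-block} when $y=Q$, and an \emph{$R$-block} when $x=R$. These blocks are distinct, except that a $Q$-block may also be an $R$-block on $\bT_2$. The live ports join a $P$-block to its $Q$-block, on the right, and to its $R$-block, above. All right-hand sides in \eqref{eq:checks} vanish, except for $s_z=1$ in a $P$-block. By symmetry, $\mu_P(10)=\mu_P(01)$, and every statement about $Q$ has a mirror image about $R$. Define
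\[
\begin{aligned}
a&=\mu_P(00)-\mu_P(11), &\qquad \kappa&=\mu_P(00)+\mu_P(11),\\
\theta&=\frac{\mu_Q(00)-\mu_Q(01)}{\mu_Q(00)+\mu_Q(01)}, & \beta&=\mu_Q(10)-\mu_Q(11).
\end{aligned}
\]

\begin{proposition}\label{prop:inv}
There are absolute constants $C\geq1$ and $p_0>0$ with the following property. Let $p\leq p_0$, $t\geq2$ and $1\leq j\leq k-2$. Put $\ell=\ell_j$ and $u=u_j=C^{-1}(C\lambda)^{2^j}$. Then after $j$ stages:
\begin{enumerate}
\item[(A)] At an ordinary vertex, $\mu_w(X)\leq u$ for $X\neq00$. If the vertex is not in a $P$-block, then also $\mu_w(11)\leq u^2$. Moreover $\mu_Q(10)+\mu_Q(11)\leq u$.
\item[(B)] We have $a>0$, $\kappa\leq1/2$ and $\ell\leq\theta\leq4/5$.
\item[(C)] If $j=1$, then $\theta\geq1/2$. If $j\geq2$, then $\kappa\leq u$, $\theta\leq u^{1/2}$ and $|\beta|\leq u^{3/2}$.
\end{enumerate}
\end{proposition}

The proposition follows by induction from Lemmas~\ref{lem:first} and~\ref{lem:step} below. We choose $C$ first and $p_0$ afterwards. In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute: they do not depend on $C$, once $p$ is small enough in terms of $C$. The notation $o(\cdot)$ refers to $p\to0$ with $C$ fixed, uniformly in $j,k,t$. Note that $u_1=C\lambda^2$, $u_{j+1}=Cu_j^2$ and $\ell\leq u$. We also have $u^2/\ell\leq(C^2\lambda)^{2^j}$ and $u^{5/2}/\ell^2\leq(C^{5/2}\lambda^{1/2})^{2^j}$. In both cases of (C), the conditions (A)--(C) therefore imply
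\begin{equation}\label{eq:small}
u^2=o(\ell),\qquad u^3=o(\ell^2),\qquad u|\beta|=o(\ell\theta).
\end{equation}

We will often use the following consequence of \eqref{eq:checks}.
\begin{quote}
$(\dagger)$ If $H=1$, then either $E=1$, which is paid for both in a prior and in a message, or $h_x=1$ and one of $h_o,v_x,S$ is $1$. The mirror statement for $V=1$ involves a disjoint set of edges.
\end{quote}

\subsection{The first stage}

\begin{lemma}\label{lem:first}
Conditions (A)--(C) hold for $j=1$.
\end{lemma}

\begin{proof}
Describe a message $m$ by its \emph{odds} $m(1)/m(0)$. Up to normalisation, the weight of a configuration has a factor $\lambda$ for each non-zero own edge, and the incoming odds for each non-zero port. We can charge the non-zero ports to distinct non-zero own edges: $E$ and $N$ to themselves, $S$ to one of $h_o,h_x,v_x$, and $W$ to one of $v_o,h_y,v_y$.

We claim that all odds are at most $1/\lambda$, and that those not coming from a $P$-block are at most $1$, and are $O(\lambda)$ from round $1$ on. The initial odds are $1$ or $\lambda$. Assume the claim in some round. In a block other than a $P$-block, the zero configuration has weight $1$. By the charging, a configuration with $q=1$ has weight at most $\lambda$ when the message at $q$ is left out. The outgoing odds are thus $O(\lambda)$. A $P$-block receives odds at most $1$. It has exactly four configurations with fewer than two non-zero own edges, namely the paths from $z$ to the four ports. Its configurations with two non-zero own edges and no non-zero port are
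\begin{equation}\label{eq:paths}
\{v_x,h_o\},\quad\{h_y,v_o\},\quad\{v_x,h_x\},\quad\{h_y,v_y\}.
\end{equation}
It therefore sends odds at most $(\lambda+O(\lambda^2))/(4\lambda^2)\leq1/\lambda$. This proves the claim.

Since $k\geq3$, no block receives two messages from $P$-blocks. The messages sent to a $P$-block are thus computed from odds at most $1$. From round $1$ on, it receives odds $2\lambda+O(\lambda^2)$ at $E$, the main term coming from the sender's configurations $\{W,v_o\}$ and $\{W,v_y\}$. It receives odds $O(\lambda^2)$ at $W$, since $E=1$ forces a second own edge in the sender. The ports $N,S$ are symmetric. From round $2$ on, the $P$-block consequently sends through $E$ the odds
\[
\frac{\lambda+O(\lambda^2)}{2\lambda^2+4\lambda^2+O(\lambda^3)}=\frac{1+O(\lambda)}{6\lambda}.
\]

We now read off the new priors. In a $P$-block, the configurations $\{E\}$ and $\{N\}$ have weight $2\lambda^2+O(\lambda^3)$, those in \eqref{eq:paths} have weight $\lambda^2$, and the rest have weight $O(\lambda^3)$. The values $00,10,01,11$ get probabilities $\frac28,\frac38,\frac38,0$, up to $O(\lambda)$. Thus $a$ and $\kappa$ are $\frac14+O(\lambda)$. In a $Q$-block, the zero configuration has weight $1$, each of $\{W,v_o\}$ and $\{W,v_y\}$ has weight $\frac16+O(\lambda)$, and the rest have weight $O(\lambda)$. Thus $\theta=\frac34+O(\lambda)$. This gives (B) and (C).

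In a block that is neither a $P$-block nor adjacent to one, $(\dagger)$ shows that $H=1$ and $V=1$ each have probability $O(\lambda^2)$, and that both hold with probability $O(\lambda^4)$. The bound for $H=1$ remains true in a $Q$-block, since it involves neither $W$ nor the edge to which $W$ is charged. Consider finally the block to the left of a $P$-block. There the edge $E$ and its message together contribute at most $1$. A non-zero configuration has $N=1$, or two non-zero edges at $x$, or two at $y$, so its weight is $O(\lambda^2)$. The block below is symmetric. These two blocks become the vertices $y$ and $x$ of the next $P$-block, where (A) asks for no more. So (A) holds if $C$ is large enough.
\end{proof}

\subsection{The later stages}

Assume (A)--(C) after $j$ stages, where $1\leq j\leq k-2$, and consider the next stage. Outside the $P$-blocks, each non-zero rare own edge costs a factor of at most $u$.

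\begin{lemma}\label{lem:messages}
From round $1$ on, every message at a rare port has $m(1)=O(u)$, and the message from a $Q$-block to its $P$-block has a bias $\alpha$ with $0<\alpha\leq\theta$ and $\alpha=\theta-O(u)$. From round $2$ on, the message in the opposite direction has a bias $\gamma$ with $-\theta\leq\gamma\leq-\theta+O(u)$.
\end{lemma}

\begin{proof}
We carry the following hypothesis through the rounds: messages at rare ports have $m(1)\leq1/2$, messages at live ports have bias in $[-4/5,4/5]$, and this bias is non-negative if they enter a $P$-block. It holds initially, because the prior bias of $h_P$ is $a$. Under this hypothesis every block has a configuration of weight $\Omega(1)$, namely $\{E\}$ in a $P$-block and zero elsewhere. All normalising constants are therefore $\Omega(1)$. A non-zero rare port forces a non-zero rare own edge, so the messages sent through rare ports have $m(1)=O(u)$.

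\emph{The $Q$-block.} This paragraph also applies if the block is an $R$-block. Write $\langle\cdot\rangle$ for the expectation under the normalised weights with the message at $W$ left out. We eliminate $W=v_o+h_y+v_y$, after which $v_o$ and $v_y$ appear in no check. Let $\varepsilon$ be the probability that $v_o=1$. By Lemma~\ref{lem:basic}(iii) and (A),
\[
\ell/(1+\ell)\leq\varepsilon=O(u).
\]
The four edges $v_x,h_y,E,N$ are rare and have even sum, so they all vanish with probability $1-O(u^2)$. To evaluate an expectation containing $\tilde v_y$, sum over $v_y$ first. When $h_y=0$, this replaces $\tilde v_y$ by $\theta$. When $h_y=1$, it replaces $\mu_Q$ by $\beta$, and one of $v_x,E,N$ is non-zero, so these terms contribute $O(u|\beta|)$. With \eqref{eq:small} we obtain
\begin{equation}\label{eq:Q}
\langle\tilde W\rangle=\theta\,(1-2\varepsilon+o(\ell)),\qquad
\langle\tilde V\rangle=\theta\,(1+o(\ell)),\qquad
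\langle\tilde V\tilde W\rangle=1-2\varepsilon+o(\ell).
\end{equation}
The outgoing bias is $\langle\tilde W\rangle$, which is as claimed.

\emph{The $P$-block.} Let $m$ be the message it holds at $N$, with bias $\alpha\geq0$. Let $G_i$ be the total weight of the variables other than $E,N$, subject to the first two checks and to $v_x+h_y=i$. Here we count only the priors of $o,x,y$ and the messages at $W,S$. Then $G_0=\Omega(1)$ and $G_1=O(u)$. The bias sent through $E$ is
\[
\gamma=\frac{-G_0\,\mu_P(10)\,\alpha+G_1\big(\mu_P(00)m(0)-\mu_P(11)m(1)\big)}
{G_0\,\mu_P(10)+G_1\big(\mu_P(00)m(0)+\mu_P(11)m(1)\big)} .
\]
The bracket in the numerator is non-negative, since $a>0$ and $\alpha\geq0$. Also $\mu_P(10)\geq1/4$. Hence $-\alpha\leq\gamma\leq-\alpha+O(u)$.

The hypothesis is thus preserved, and the constants do not depend on the round. From round $2$ on, $m$ is the mirror image of a message sent by a $Q$-block, which gives the last assertion.
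\end{proof}

We need one exact identity. Take a block on the diagonal of a symmetric state, so that it holds the same message $m$ at $E$ and $N$. Flipping both $E$ and $N$ preserves the checks and exchanges the outcomes $(H,V)=00$ and $11$. If $E\neq N$, it also preserves the weight. Only the terms with $E=N$ survive in the difference, and so, up to a positive factor,
\begin{equation}\label{eq:diag}
\mu'(00)-\mu'(11)\ \propto\ \big(\mu_z(00)m(0)^2-\mu_z(11)m(1)^2\big)\,(Y_0-Y_1).
\end{equation}
Here $Y_i$ is defined like $G_i$, with the conditions $v_x+h_y=s_z$ and $h_x=v_y=i$.

\begin{lemma}\label{lem:step}
The new prior of a $P$-block satisfies $a'>0$ and $\kappa'=O(u^2)$. In a $Q$-block, the bias $b$ of $V$ satisfies $(2-o(1))\ell\theta\leq b=O(u)$. If $j\leq k-3$, then (A)--(C) hold after $j+1$ stages.
\end{lemma}

\begin{proof}
In a $P$-block, $H+V=1+(h_x+v_x)+(h_y+v_y)$. If $H=V$, then one of the two brackets is $1$. This costs a factor $u$, and it forces one of $h_o,S,v_o,W$ to be $1$. Hence $\kappa'=O(u^2)$. The first factor in \eqref{eq:diag} is positive, since $a>0$ and $\alpha>0$. The term $\{v_x,h_o\}$ gives $Y_0=\Omega(\ell^2)$. In a term of $Y_1$, the pairs at $x$ and $y$ are both non-zero, and one of them has odd sum and forces a third factor $O(u)$. Hence $Y_1=O(u^3)=o(\ell^2)$, and $a'>0$.

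In a $Q$-block, restoring the message at $W$ multiplies the weights by a multiple of $1+\gamma\tilde W$. Therefore
\[
b=\frac{\langle\tilde V\rangle+\gamma\langle\tilde V\tilde W\rangle}{1+\gamma\langle\tilde W\rangle}.
\]
Since $t\geq2$, we have $-\theta\leq\gamma\leq-\theta+O(u)$. By \eqref{eq:Q}, the numerator is $O(u)$ and is at least $\theta(2\varepsilon+o(\ell))$. The denominator lies between $1/5$ and $1+O(u)$. This proves the bounds on $b$.

Now let $j\leq k-3$, so that no $Q$-block is an $R$-block. In a block containing none of $P,Q,R$, the rule $(\dagger)$ gives probability $O(u^2)$ to each of $H=1$ and $V=1$, and $O(u^4)$ to both. It also gives probability $O(u^2)$ to $H=1$ in a $Q$-block. As $u_{j+1}=Cu^2$, condition (A) follows for large $C$.

The new value $\beta'$ is the expectation of $\mathbf 1_{H=1}\tilde V$ in the $Q$-block. Consider the configurations with $H=1$. Those with $E=1$ have weight $O(u^3)$, because $E$ is paid for twice and forces another rare edge at $z$. The others have $h_x=1$. They too have weight $O(u^3)$ if $v_o=1$ or if some edges at $z$ are non-zero. In the remaining configurations $V=W=v_y$, and summing over $v_y$ gives $O(u^2)\,|\theta+\gamma|=O(u^3)$. Thus $\beta'=O(u^3)$.

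Finally $\theta'=(b-\beta')/(1-O(u^2))$. Using $\theta\geq\ell$ and \eqref{eq:small}, we get $\ell^2\leq\theta'=O(u)$. Conditions (B) and (C) follow for large $C$.
\end{proof}

\subsection{The final decision}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Only $\bc(0,0)$ contributes to the class, so $[\e^\star]=(1,1)$. On $\bT_1$ the syndromes of the two corners cancel. The state there is symmetric and invariant under translation by $(1,1)$. Hence $\mu_o=\mu_z$ and $\mu_x=\mu_y$, and each prior is unchanged when its two bits are exchanged. Let $a$ and $\phi$ be the biases of one bit and of the sum of both bits under $\mu_z$. Let $b$ and $\psi$ be the same biases under $\mu_x$. We have $|\phi|,|\psi|<1$ by Lemma~\ref{lem:basic}(iii).

By Lemma~\ref{lem:step} with $j=k-2$, both $a$ and $b$ are positive and $o(1)$. Also $\psi=o(1)$. Indeed, in a $Q$-block of $\bT_2$ all rare edges vanish with probability $1-O(u)$. On that event, $H=h_x=S$ and $V=v_y=W$ are independent, each with bias $O(u)$.

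\emph{Case $L=2$.} By symmetry $Z_{01}=Z_{10}$. Taking expectations under the product of the four priors, we get
\[
Z_{00}-Z_{11}=\tfrac18\,\mathbb E\Big[\tilde h_x\tilde h_z\,
(1+\tilde h_o\tilde h_x\tilde v_x\tilde v_z)
(1+\tilde v_o\tilde h_y\tilde v_y\tilde h_z)
(1+\tilde v_x\tilde h_y\tilde h_z\tilde v_z)\Big].
\]
The three brackets are the checks at $x,y,z$. The terms of the expansion that use the checks $\emptyset$ or $\{x,z\}$ equal $ab$. Those that use $\{x\}$ or $\{x,y,z\}$ equal $ab\phi$, those that use $\{y\}$ or $\{z\}$ equal $ab\psi$, and those that use $\{x,y\}$ or $\{y,z\}$ equal $ab\phi\psi$. Hence
\begin{equation}\label{eq:top}
Z_{00}-Z_{11}=\tfrac14\,ab\,(1+\phi)(1+\psi)>0 .
\end{equation}

\emph{Case $L=1$.} One more stage is run, on a single block. Let $\alpha$ be the bias of the messages it holds at $E,N$, and $\gamma$ that of the messages at $W,S$. We claim that $|\alpha|\leq a/2$ and $|\gamma|\leq2a$ in every round. Initially $\alpha=0$ and $\gamma=a$.

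To compute the message sent through $W$, sum out $S$, $E$ and $N$. This multiplies the priors of $o,x,y$ by a multiple of $(1+\gamma\tilde h_o\tilde h_x\tilde v_x)(1+g\tilde v_x\tilde h_y)$, for some $|g|\leq1$, and we have $\tilde W=\tilde v_o\tilde h_y\tilde v_y$. To compute the message sent through $E$, sum out everything except $E,N$. This multiplies $\mu_z$ by a multiple of $(1+\alpha\tilde N)(1+g'\tilde E\tilde N)$, where $g'=b^2+O(|\gamma|)=o(1)$. The next biases are therefore
\[
\alpha'=\frac{a\psi+\gamma\phi\psi^2+gb^2(a+\gamma\phi)}{1+\gamma a\psi+gb^2(1+\gamma a)},\qquad
\gamma'=\frac{a+\alpha\phi+g'(a+\alpha)}{1+\alpha a+g'(\phi+\alpha a)} .
\]
So $\alpha'=o(a)$ and $|\gamma'|\leq(\frac32+o(1))a$, which proves the claim.

The first factor of \eqref{eq:diag} equals $\frac14(a(1+\alpha^2)+2\kappa\alpha)$, where $\kappa=\mu_z(00)+\mu_z(11)<1$. By the claim it is positive. Since now $s_z=0$, we have $Y_i=\sum_{v\in\F_2}\mu_x(i,v)^2D_{i+v}$, where $D_0,D_1>0$ come from summing over $h_o,v_o,W,S$. As $\mu_x(01)=\mu_x(10)$ and $b>0$,
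\[
Y_0-Y_1=\big(\mu_x(00)^2-\mu_x(11)^2\big)D_0>0 .
\]
Hence $Z_{00}>Z_{11}$ in this case too.
\end{proof}

\section{Low-weight errors for more general decoders}
\label{sec:general}

\subsection{Decoders that stop early or round their computations}

The margin in \eqref{eq:top} is exponentially small in $d$, and the argument relies on a very small final torus. With logarithmically many errors we can remove both features.

\begin{theorem}\label{thm:log}
There is an absolute constant $p_0>0$, and for each $t\geq2$ a constant $c_t$, with the following property. Fix $t\geq2$ and a final side $L$. For all sufficiently large $d=2^k$, there is an error of weight at most $c_t\log_2d$ whose class receives probability at most $1/d$, for every $p\leq p_0$. This remains true if each addition, multiplication and division is performed with relative error at most $d^{-c_t}$.
\end{theorem}

The idea is to start from one edge about which the decoder is wrong, and to place an erased face next to it at every scale. Each face doubles the length of the wrong edge, at the cost of two errors.

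\textbf{Ideal states.} Let $\bp_l$ be the horizontal path from $(-l,0)$ to $(0,0)$. For a set $I$ of horizontal positions, let $\xi_i$ be independent uniform bits for $i\in I$, and put $\xi_i=0$ otherwise. Let $\Phi(l,I)$ be the state with zero syndrome whose prior at $w$ is the law of $\bx_w$, where
\[
\bx=\bp_l+\sum_i\xi_i\,\f(-i,0).
\]
For $l=0$, the only pairs that can be non-zero are
\begin{equation}\label{eq:ideal}
\bx_{(-i,0)}=(\xi_{i-1},0),\qquad \bx_{(-i,-1)}=(\xi_{i-1},\,\xi_{i-1}+\xi_i).
\end{equation}
Flipping the top edge of a face indexed by $I$ thus changes no prior. This gives
\begin{equation}\label{eq:extend}
\Phi(l,I)=\Phi(l+1,I)\qquad\text{whenever } l\in I .
\end{equation}

\begin{lemma}\label{lem:ideal}
Let $l$ be even. A stage applied to $\Phi(l,I)$ never divides by zero. If the torus has side at least $4$, its output is $\Phi(l/2,\{i:2i\in I\})$.
\end{lemma}

\begin{proof}
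The endpoints of $\bp_l$ are anchors, so every value of $\bx$ satisfies all the checks \eqref{eq:checks}. Each prior is uniform on an affine subspace. By induction on the rounds, each message is uniform on a set containing every value that $\bx$ takes on its port. Hence no normalising constant vanishes, and $\mu'_c$ is uniform on an affine subspace containing every value of $\pi(\bx)_c$. Moreover $\pi(\bx)=\bp_{l/2}+\sum_i\xi_{2i}\f(-i,0)$.

It remains to see that the support of $\mu'_c$ is no larger. Shifting by $\bp_l$ changes no check, so we may take $l=0$ and use \eqref{eq:ideal}. In the block with anchor $(-2i,0)$, we have $V=0$, and $H=h_x$ vanishes unless $2i-2\in I$. In the block with anchor $(-2i,-2)$, the bit $H=E$ vanishes unless $2i-2\in I$. The check at $z$ gives $H+V=h_y+v_y$, which vanishes unless $2i\in I$. In all other blocks $H=V=0$. These are exactly the supports required.
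\end{proof}

Measure the distance between two states with zero syndrome by the largest difference between corresponding entries of their priors. A new prior is a fixed rational function of the priors in a bounded window, read periodically on small tori. Only finitely many windows occur in the states $\Phi(l,I)$ with $l$ even, and by Lemma~\ref{lem:ideal} the function is smooth near each of them. So there is a constant $K=K(t)\geq2$ with this property: if a state is within $\delta\leq1/K$ of such an ideal state, then their images are within $K\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take $p_0$ as in Proposition~\ref{prop:inv}, and small enough that $C\lambda\leq1/4$. Put $L'=\max(L,2)$. Let $j$ be the least integer with $2^j\geq k\log_2(4K)$, and let $M$ be the least power of $2$ with $M\geq(4t+6)2^j$. Then $M=O_t(k)$, and for large $k$ we have $2\leq j\leq k-2$ and $M\leq d/L'$. Define
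\[
I=\{M,2M,4M,\dots,d/L'\}\cup\{id/L':1\leq i<L'\},\qquad
\e=\bp_M+\sum_{i\in I}\bc(-i,0).
\]
The weight of $\e$ is at most $M+2k+2L'$, which is $O_t(k)$ once $k\geq L'$.

During the first $j$ stages the endpoints of the path are anchors, so the path has no effect on the priors. After these stages the corners are at least $4t+6$ apart. Each window of Lemma~\ref{lem:basic}(iv) therefore meets the syndrome of at most one corner. Each prior is then the one obtained from a single corner, or from no error at all. By Proposition~\ref{prop:inv}, the priors are within $O(u_j^{1/2})=O(2^{-2^j})$ of the marginals of a random error that takes either way round each face with probability $1/2$.

Shift the state by $\pi^j(\e)$. By Lemma~\ref{lem:basic}(ii), this only relabels the final classes, so that the correct one becomes $00$. The shifted state has zero syndrome and is within $O((4K)^{-k})$ of $\Phi(M/2^j,I/2^j)$.

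Follow this ideal state through the remaining stages, using Lemma~\ref{lem:ideal}. The path is halved until it has length $1$. From then on, down to side $L'$, the current set of faces contains $1$. By \eqref{eq:extend}, we may give the path length $2$ before each stage, and it has length $1$ again afterwards. At side $L'$ we reach
\[
\Phi(1,\{1,\dots,L'-1\})=\Phi(L',\{1,\dots,L'-1\}),
\]
and the actual shifted state is within $O(4^{-k})$ of it.

In this ideal state the cycle $\bp_{L'}$ has positive probability, so the final normalisation does not vanish. For $L=1$ this is the first assertion of Lemma~\ref{lem:ideal}. The face $\f(0,0)$ is absent, so the edges $h_w$ with $w_1=-1$ are deterministic, and their sum is $1$. The ideal state thus gives the class $00$ probability zero. The actual state gives it probability $O_{t,L}(4^{-k})$, which is at most $1/(2d)$ for large $k$.

Finally, the decoder is a circuit of depth $D=O_t(k)+O_L(1)$ whose gates add, multiply or divide two positive numbers. A gate of relative accuracy $\eta$ at most doubles the largest error in the logarithms of its inputs, and adds $O(\eta)$. The logarithms of the outputs therefore change by $O(2^D\eta)$. For $\eta\leq d^{-c_t}$, with $c_t$ and $k$ large enough, the outputs change by a factor of at most $2$.
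\end{proof}

\subsection{Decoders with larger blocks and no message-passing}

The most basic decoder of \cite{DP10a} has $t=0$. For it there is an argument that needs no estimate, and that works for $B\times B$ blocks. The anchor is the bottom-left vertex of the block, and the checks at all its other vertices are imposed. Edges entering these checks from the left or from below carry their marginal priors. The bit $H$ is the sum of the $h_w$ in the right column, and $V$ is the sum of the $v_w$ in the top row.

\begin{theorem}\label{thm:blocks}
Let $B\geq2$, $k\geq1$, $d=2B^k$ and $0<p<1/2$. The decoder with $B\times B$ blocks, $t=0$ and $L=2$ fails on $\e^\star$.
\end{theorem}

The proof uses Ginibre's duplicated variables \cite{G70} and their reflected form, due to Messager and Miracle-Sol\'e \cite{MM77}.

\begin{proof}
Call a non-negative function of some bits \emph{good} if all its Fourier coefficients are non-negative. Products of good functions are good. Let $F$ be a product of homogeneous parity checks and of non-zero good factors on disjoint sets of bits. Write each check as $\frac12(1+\text{a character})$ and expand. This shows that $F$ is good. The term using no check also shows that $\sum F\tilde H>0$, provided the edges of $H$ lie in different factors and have positive bias in them.

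Any prior with full support is proportional to $\exp(J_1\tilde h+J_2\tilde v+J_3\tilde h\tilde v)$. The signs of $J_1,J_2,J_3$ are those of the following sums over $X=(h,v)$:
\begin{equation}\label{eq:J}
\sum\tilde h\,\mu(X)\mu(X+01),\qquad\sum\tilde v\,\mu(X)\mu(X+10),\qquad\sum\tilde h\tilde v\,\mu(X)\mu(X+11).
\end{equation}
Call $\mu$ \emph{ferromagnetic} if $J_1,J_2>0$ and $J_3\geq0$. Both bits then have positive bias. Moreover $X\mapsto\mu(X)\mu(X+\chi)$ is good for every $\chi$, and it gives $h$ a positive bias if $\chi_1=0$. The corresponding product for a single bit of positive bias is good as well.

We show by induction that the priors off the diagonal are ferromagnetic, and that $\mu_w(00)>\mu_w(11)$ on the diagonal. This holds initially. All states are symmetric. The only non-zero syndrome bits used in a stage are at top-right vertices of diagonal blocks.

In a block off the diagonal, the configurations form a vector space. Write $\rho$ for their weight. The first sum in \eqref{eq:J} for $\mu'$ is a positive multiple of
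\[
\sum_\chi\sum_{\bx}(-1)^{H(\bx)}\rho(\bx)\rho(\bx+\chi),
\]
where $\chi$ runs over the configurations with $(H,V)=01$. Every inner sum is non-negative by the first paragraph. It is positive when $\chi$ is the vertical path starting at the anchor. Hence $J_1'>0$. In the same way $J_2'>0$ and $J_3'\geq0$.

In a diagonal block, $\mu'(00)-\mu'(11)$ is the bias of $H$. Describe a configuration by its part $\bx$ on the edges below the diagonal, and by the sum $\chi$ of $\bx$ and the mirror image of the other part. The bit $H$ depends only on $\bx$. The checks amount to homogeneous checks on $\bx$, together with conditions on $\chi$ alone. Fix an admissible $\chi$. Two mirror vertices contribute $\mu_w(\bx_w)\mu_w(\bx_w+\chi_w)$, and two mirror entering edges contribute a similar factor. A diagonal vertex contributes either $\mu_w(h_w,h_w)$ or a constant. All these factors are good, so each $\chi$ makes a non-negative contribution to the bias of $H$. The contribution is positive if $\chi$ contains no horizontal edge. Such a $\chi$ exists: take $\chi=0$ if the top-right syndrome bit is $0$, and otherwise the vertical path from the top-right vertex out through the bottom of the block.

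On the final torus of side $2$, the state has zero syndrome and the same symmetries as before, and $a,b>0$. Formula \eqref{eq:top} gives $Z_{00}>Z_{11}$.
\end{proof}

\section{Concluding comments}

A hard-decision decoder chooses one way round a face, and the ambiguity is gone. The soft-decision decoder keeps both possibilities, but forgets that the edges of the face are correlated. At low noise and large distance, this makes it weaker in the worst case than the simplified decoder of \cite{RZ23}.

Our errors sit at special positions and are surrounded by error-free regions. The results therefore do not contradict the thresholds observed in simulations, and they leave open how fast the failure probability decays with $d$ at fixed $p$. We have not computed $p_0$, nor decided whether the radius in Theorem~\ref{thm:four} is exactly $3$, or whether it stays bounded for fixed $L\geq4$. We have also not treated $t=1$, or the variants in \cite{DP10a} that use $2\times1$ blocks, joint decoding of both error types, or a preliminary pass of belief propagation on the physical qubits.

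\end{document}
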